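# Averaged Route Flows in the Dual Scheme for Traffic Assignment Converge for Rational Demands and Almost All Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual scheme of Larsson, Liu and Patriksson recovers a traffic equilibrium by averaging the shortest route flows met during subgradient optimization. The averages approach the polytope of equilibrium route flows, and its authors asked for a closer description of their behaviour. We show that they converge to a single point on every network, provided that the demands are commensurable (for example, rational), the arc performance functions are locally Lipschitz, ties between routes are broken consistently, and the vector of free-flow travel times avoids a set of measure zero. Convergence then holds from every starting point and for every modified harmonic step length sequence. Only finitely many limits can occur, and each is given by ratios of volumes of polyhedral sets. The main tool is an ergodic theorem for linear flows on certain branched coverings of a torus, valid in any dimension for almost every direction.

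The exceptional set cannot be removed: on a network with eight arcs and integer data, the simple averages diverge for every start and every modified harmonic sequence. A second example shows that the limit can differ from the maximum entropy flow on an open set of data. Convergence is also proved for the method of successive averages, with smooth performance functions and almost all free-flow times and congestion coefficients.

**Keywords:** *Traffic Assignment, Route Flows, Subgradient Optimization, Primal Convergence, Method of Successive Averages, Piecewise Translations.*

## 1 Introduction

A traffic equilibrium determines how much flow each arc carries, but usually not which routes this flow follows. Many uses of an assignment, such as finding the origins and destinations of the traffic on a given road, depend on the routes. It is therefore important to know whether an assignment algorithm settles on one route flow.

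Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network. Each origin–destination (OD) pair $(p,q)\in\mathcal C$ has a demand $d_{pq}>0$ and a nonempty set $\mathcal R_{pq}$ of simple routes. The arc incidence vector of route $r$ is $\delta_r$. The travel time on arc $a$ is $t_a(f_a)=c_a+\bar t_a(f_a)$. Here $c_a>0$ is the free-flow time, and $\bar t_a$ is continuous, strictly increasing and unbounded, with $\bar t_a(0)=0$. The equilibria are the solutions of

$$
\text{[TAP]}\qquad \min\ \sum_{a\in\mathcal A}\int_0^{f_a}t_a(s)\,ds\quad\text{s.t.}\quad f=\sum_{(p,q)}\sum_{r\in\mathcal R_{pq}}h_{pqr}\delta_r,\quad \sum_{r\in\mathcal R_{pq}}h_{pqr}=d_{pq},\quad h\ge0 .
$$

The optimal arc flow $f^*$ is unique, while the optimal route flows form a polytope $H^*$. We write $u^*=t(f^*)$, and $\mathcal R^*_{pq}$ for the set of routes that are shortest at $u^*$.

The scheme of Larsson, Liu and Patriksson (1997) maintains arc times $u^k\ge t(0)$. In iteration $k$, each demand is placed on one route that is shortest at $u^k$. This gives a route flow $h^k$ with arc flow $y^k$, and the next iterate is

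$$
u^{k+1}=\max\{u^k+\gamma_k(y^k-t^{-1}(u^k)),\ t(0)\}. \tag{1}
$$

We allow all positive step lengths with

$$
\gamma_k\to0,\qquad \sum_k\gamma_k=\infty,\qquad \gamma_{k+1}/\gamma_k\to1, \tag{2}
$$

and all averages

$$
h(l)=\frac{\sum_{k\le l}w_kh^k}{\sum_{k\le l}w_k},\qquad w_k>0,\quad \sum_kw_k=\infty,\quad w_{k+1}/w_k\to1 . \tag{3}
$$

The version preferred by its authors has $w_k=1$ and the modified harmonic steps $\gamma_k=1/(\rho_0+\rho_1k)$, where $\rho_0\ge0$ and $\rho_1>0$. Postponing the averaging does not affect the limit.

We assume throughout that ties are broken *consistently*: the routes chosen in an iteration are simultaneously the unique shortest ones for some arc times arbitrarily close to the current ones. A lexicographic rule based on an ordering of the arcs has this property. A *run* is an execution of (1)–(3), from any $u^1\ge t(0)$, with such ties.

Larsson, Liu and Patriksson prove that their averages approach $H^*$. In their final section they ask for a better characterization of this convergence and of the accumulation points. Convergence to the solution set, or bounds on infeasibility and objective error, is also the conclusion of the general theory of primal recovery; see Shor (1985), Sherali and Choi (1996), Larsson, Patriksson and Strömberg (1999), Nedić and Ozdaglar (2009), and Gustavsson et al. (2015). Convergence to a point is a separate matter, as Bolte et al. (2024) show for the Frank–Wolfe method. In transportation research, a unique route flow is usually selected by maximizing entropy (Rossi et al., 1989) or by imposing proportionality. How closely arc-based algorithms follow these rules has been studied by computation (Bar-Gera et al., 2012; Florian and Morosan, 2014).

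We prove that $h(l)$ converges in every run, for almost all free-flow times, when the functions $\bar t_a$ are locally Lipschitz and the demands are *commensurable*, that is, integer multiples of a common number. This covers all rational demand matrices and all problems with one OD pair. The algorithm is neither modified nor randomized.

After rescaling, the iteration is a small perturbation of a piecewise translation. Such maps also arise in error diffusion (Adler et al., 2005), in herding (Bach et al., 2012), and in the analysis of Frank–Wolfe methods (Harks, 2026). Their bounded orbits control the arc flows, but route flows depend on how often each piece is visited. These frequencies are known when the map splits into independent rotations (Bornn et al., 2013).

We use two earlier ideas about such maps: projecting onto a rotation of a torus (see Chen and Welling, 2016), and counting the points above a point of that torus (Boshernitzan and Kornfeld, 1995; Volk, 2017). They lead to a finite extension of a rotation. This does not yet settle the question, since frequencies can fail to exist in such an extension even when all orbits are dense (Veech, 1969).

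Over a circle, the required ergodicity follows for almost every rotation from Kerckhoff et al. (1986). In higher dimensions we know only of special cases (Beck et al., 2024). Most of our work goes into proving it in every dimension. The proof combines an operator introduced by Forni (1997) with a stretching of the metric, as in Masur (1992).

Section 2 describes the rescaled iteration, and Section 3 proves convergence. Section 4 contains the two examples, and Section 5 treats the method of successive averages. Section 6 lists what remains open.

## 2 Characteristics of the Rescaled Iteration

From now on the demands are commensurable. By Theorem 1 of Larsson, Liu and Patriksson (1997), $u^k\to u^*$ under the first two conditions in (2). Their proof is written for $u^1=t(0)$, and applies to any start once the box containing the iterates is enlarged to include $u^1$. Consequently, only routes in the sets $\mathcal R^*_{pq}$ are chosen when $k$ is large.

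A *pattern* is a choice of nonempty sets $\mathcal P_{pq}\subseteq\mathcal R_{pq}$. Given a pattern, put

$$
F=\sum_{(p,q)}d_{pq}\operatorname{conv}\{\delta_r: r\in\mathcal P_{pq}\}.
$$

Let $V$ be the linear span, and $\Lambda$ the integer span, of the vectors $d_{pq}(\delta_r-\delta_{r'})$ with $r,r'\in\mathcal P_{pq}$. Then $V$ is parallel to the affine hull of $F$. By commensurability, $\Lambda$ is a lattice in $V$. If $V=\{0\}$ for the pattern $(\mathcal R^*_{pq})$, then $h^k$ is eventually constant, so we assume $V\ne\{0\}$. Let $\pi:V\to V/\Lambda$ be the projection onto the torus.

Let $\mathcal B$ consist of the nonzero functionals $z\mapsto\langle\delta_r-\delta_{r'},z\rangle$ on $V$, with $r,r'$ as above, and let $W$ be the union of their kernels. The components of $V\setminus W$ are called *chambers*. On a chamber $S$, each $\mathcal P_{pq}$ has a unique route minimizing $\langle\delta_r,z\rangle$. Loading these routes gives a route flow $h(S)$ and an arc flow $y(S)$. Fix one such arc flow $y_0$, and put $\ell(S)=y(S)-y_0\in\Lambda$.

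For $\alpha\in V$, a *step* is a move from a point $z\in\bar S$ to $z+\alpha+\ell(S)$. With a fixed Borel choice of $S$ for the points of $W$, the steps define a map $T_\alpha$.

Let $\mathcal D=y_0-\operatorname{ri}F$, where ri denotes relative interior. If $\alpha=y_0-f\in\mathcal D$, there is a $\kappa>0$ such that

$$
\langle z,\alpha+\ell(S)\rangle=\min_{y\in F}\langle z,y-f\rangle\le-2\kappa|z|,\qquad z\in\bar S.
$$

Expanding the squared norm gives, for some $R$,

$$
|z+\alpha+\ell(S)|\le\max\{|z|-\kappa,\ R\},\qquad z\in\bar S. \tag{4}
$$

Both constants can be chosen locally uniformly in $\alpha$.

An *asymptotic orbit* is a bounded sequence of points $z^k\in\bar S_k$, with chambers $S_k$, such that $z^{k+1}-z^k-\alpha-\ell(S_k)\to0$.

**Proposition 1** *Take the pattern $(\mathcal R^*_{pq})$, assume that $f^*\in\operatorname{ri}F$, and put $\alpha=y_0-f^*$. Let $\Pi$ be the orthogonal projection onto $V$. In every run, the points $z^k=\Pi(u^k-u^*)/\gamma_k$ form an asymptotic orbit, with $h^k=h(S_k)$ for large $k$.*

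**Proof:** For $r,r'\in\mathcal R^*_{pq}$ we have $\langle\delta_r-\delta_{r'},u^k\rangle=\gamma_k\langle\delta_r-\delta_{r'},z^k\rangle$. The tie rule therefore provides, for large $k$, a chamber $S_k$ with $z^k\in\bar S_k$ and $h^k=h(S_k)$.

If $f_a^*>0$, the bound $t_a(0)$ in (1) is eventually inactive. If $f_a^*=0$, then coordinate $a$ vanishes on $F$, because $f^*\in\operatorname{ri}F$, and so it does not affect $\Pi$. Since $t^{-1}(u^k)\to f^*$,

$$
\gamma_{k+1}z^{k+1}=\gamma_k\big(z^k+\alpha+\ell(S_k)+o(1)\big).
$$

It remains to prove boundedness. By (4), for large $k$,

$$
\gamma_{k+1}|z^{k+1}|\le\gamma_k\max\{|z^k|-\kappa/2,\ R+1\}.
$$

Because $\sum\gamma_k=\infty$, the second term gives the maximum infinitely often. Thus $|z^k|\le R+2$ for arbitrarily large $k$. Since $\gamma_k/\gamma_{k+1}\to1$, the same inequality preserves this bound from then on. □

For $z\in V$ and $k\in\mathbb Z$, let

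$$
\mathcal B_k(z)=\{b\in\mathcal B: b(z+k\alpha)\in b(\Lambda)\}.
$$

This set contains every tie that can occur $k$ steps after $z$. We call $\alpha$ *nonresonant* if

(i) its integer multiples are dense in $V/\Lambda$, and

(ii) for every $z$, the linear spans of the sets $\mathcal B_k(z)$, $k\in\mathbb Z$, form a direct sum.

**Proposition 2** *Almost every $\alpha$ is nonresonant. For such an $\alpha$, given $z$ and vectors $e_k\in V$ for finitely many $k$, there is an $e\in V$, depending linearly on these vectors, such that*

$$
b(e)=b(e_k)\qquad\text{for all these }k\text{ and all }b\in\mathcal B_k(z). \tag{5}
$$

**Proof:** By Kronecker's theorem, (i) holds outside countably many hyperplanes. Suppose that (ii) fails. Choose a basis of each span from $\mathcal B_k(z)$, and extract a minimal dependent family $b_i\in\mathcal B_{k_i}(z)$. Its relation $\sum a_ib_i=0$ has nonzero coefficients and is unique up to scale. The $k_i$ are not all equal, so $\sum a_ik_ib_i\ne0$. Moreover,

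$$
\sum a_ik_ib_i(\alpha)=\sum a_ib_i(z+k_i\alpha)\in\sum a_ib_i(\Lambda).
$$

This confines $\alpha$ to countably many hyperplanes. Finally, (5) is solvable by (ii). □

In particular, let $z_0,\dots,z_j$ be a sequence of steps through the chambers $S_0,\dots,S_{j-1}$. Taking $z=z_0$ and $e_k\in S_k$ in (5) gives

$$
z_k+se\in S_k,\qquad 0\le k<j,\quad\text{for all small }s>0. \tag{6}
$$

One small displacement of the initial point thus reproduces all the tie decisions.

## 3 Convergence of the Averaged Route Flows

We first show that $T_\alpha$ becomes invertible after finitely many steps. We then determine its invariant sets, and finally return to the algorithm.

### 3.1 The Attractor

Fix a nonresonant $\alpha_0\in\mathcal D$. By (4), there are closed balls $K'\subset\operatorname{int}K$, centred at the origin and of radii larger than $R$, such that $\pi K=V/\Lambda$ and every step from $K$ ends in $K'$, for all $\alpha$ near $\alpha_0$.

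A point $\theta\in V/\Lambda$ is *$j$-clear* if $\theta-k\alpha\notin\pi(W\cap K)$ for $k=1,\dots,j$. It is *regular* if $\theta+k\alpha\notin\pi W$ for all integers $k$. Almost every point is regular. Define the finite sets

$$
Z_j(\theta,\alpha)=T_\alpha^j\big(K\cap\pi^{-1}(\theta-j\alpha)\big)\subset\pi^{-1}(\theta).
$$

They are nonempty and decrease with $j$.

**Proposition 3** *There are positive integers $m,N$ and an open ball $U$ about $\alpha_0$ such that $|Z_j(\theta,\alpha)|=m$ whenever $\alpha\in U$, $j\in\{N-1,N\}$, and $\theta$ is $j$-clear.*

**Proof:** First take $\alpha=\alpha_0$. Let $m$ be the least value of $|Z_j(\theta,\alpha_0)|$ over all $j$ and all regular $\theta$, attained at $(j_0,\theta_0)$. Since $K$ is compact and the orbits in question avoid $W$, we have $|Z_{j_0}(\theta,\alpha_0)|\le m$ on a neighbourhood of $\theta_0$. By (i) and compactness, every backward orbit of the rotation enters this neighbourhood within some fixed number $j_1$ of steps. Applying $T_{\alpha_0}$ cannot increase the size of a set. Hence, with $N=j_0+j_1+2$,

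$$
|Z_j(\theta,\alpha_0)|=m\qquad\text{for regular }\theta\text{ and }j\ge N-2. \tag{7}
$$

Suppose that no ball $U$ will do. Then there are $j\in\{N-1,N\}$, $\alpha_i\to\alpha_0$ and $z_i\to z$ such that $\theta_i=\pi z_i+j\alpha_i$ is $j$-clear for $\alpha_i$ and $|Z_j(\theta_i,\alpha_i)|\ne m$. Apply (5), at $\alpha_0$ and $z$, to the vectors $e_k=z_i-z+k(\alpha_i-\alpha_0)$, $0\le k<j$. Put $z_i'=z+e$, so that $z_i'\to z$.

For $\lambda\in\Lambda$, call $z_i'+k\alpha_0+\lambda$ the *companion* of $z_i+k\alpha_i+\lambda$. If $k<j$, the values of any $b\in\mathcal B$ at these two points are either equal or have a common nonzero limit. Only finitely many $\lambda$ give points in $K$, and those points avoid $W$. For large $i$, each of them therefore lies in the same chamber as its companion. This remains true after moving $z_i'$ slightly to make $\pi z_i'$ regular.

Up to time $j$, the companions of a $T_{\alpha_i}$-orbit in $K$ thus form a $T_{\alpha_0}$-orbit, and two orbits merge exactly when their companions do. After one step the orbits lie in $K'$ and their companions in $K$. By (7), there are at most $m$ end points. Conversely, every point of $Z_1(\pi z_i',\alpha_0)\subset K'$ is the companion of a point of $K$, and by (7) these points have $m$ distinct images after $j$ steps. So $|Z_j(\theta_i,\alpha_i)|=m$, a contradiction. □

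For $\alpha\in U$ and $N$-clear $\theta$, the sets $Z_{N-1}$ and $Z_N$ coincide, and we denote them by $Z(\theta,\alpha)$. Each of their points is reached from $K'$ in $N-1$ steps that avoid $W$. It therefore persists under small changes of $(\theta,\alpha)$, so the sets $Z(\theta,\alpha)$ form a covering with $m$ sheets.

If $\theta+\alpha$ is $(N+1)$-clear, then $T_\alpha$ maps $Z(\theta,\alpha)$ onto $Z(\theta+\alpha,\alpha)$, hence bijectively. It follows that $T_\alpha$ is, up to null sets, a volume preserving bijection of the open set

$$
A_\alpha=\bigcup\{Z(\theta,\alpha):\theta\text{ is }N\text{-clear}\}\subset K'.
$$

We next pass to continuous time, in order to extend the covering to the complement of a set of codimension two. Put

$$
\mathbb T=(V/\Lambda)\times(\mathbb R/\mathbb Z),\qquad \Gamma=\pi(W\cap K)\times\{0\},\qquad v_\alpha=(\alpha,1),
$$

and consider the open sets

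$$
O^\pm=\{(x,\alpha)\in\mathbb T\times U: x\pm sv_\alpha\notin\Gamma\text{ for }0\le s\le N\}.
$$

For $(x,\alpha)\in O^-$, write $x=(\theta,0)-sv_\alpha$ with $0\le s<1$. Then $\theta$ is $N$-clear, and we place the set $Z(\theta,\alpha)$ above $(x,\alpha)$. When $s=0$, the point $\theta+\alpha$ is $(N+1)$-clear, and we join the sheets on the two sides by $T_\alpha$. This defines a covering of $O^-$.

Pulling it back by $(x,\alpha)\mapsto(x+Nv_\alpha,\alpha)$ gives a covering of $O^+$. Over $O^-\cap O^+$, the segment from $x$ to $x+Nv_\alpha$ stays in $O^-$, and lifting this segment identifies the two coverings. We obtain an $m$-sheeted covering

$$
M\to O=O^-\cup O^+.
$$

Its slice $M_\alpha$ has finite volume and inherits the constant vector fields of $\mathbb T$. If a line in direction $v_\alpha$ misses $\Gamma$, each of its lifts passes through the successive points of a $T_\alpha$-orbit.

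If $(x,\alpha)\notin O$, then $x\in\Gamma\cup\Sigma_\alpha$. Here $\Sigma_\alpha$ is the union of the segments $x'+[0,k]v_\alpha$, $1\le k\le2N$, that have both ends in $\Gamma$. Such a segment starts at a point $(\pi z,0)$ with

$$
z\in K,\qquad b(z)=0,\qquad b'(z+k\alpha+\lambda)=0,
$$

for one of finitely many choices of $b,b'\in\mathcal B$, $k$, and $\lambda\in\Lambda$.

If $b'$ is a multiple of $b$, these equations require $b(k\alpha+\lambda)=0$. This is false at $\alpha_0$, by (ii) with $z=0$, and we shrink $U$ so that it is false throughout $U$. Each remaining choice defines an affine subspace of codimension two in $V$, whose position is a Lipschitz function of $\alpha$. Let $\Xi_\alpha\subset(V/\Lambda)\times\{0\}$ be the image of the parts of these subspaces that lie in $2K$.

### 3.2 An Ergodic Theorem

A *test function* on $M_\alpha$ is a real Lipschitz function with compact support. Let $X,Y$ be constant vector fields, acting on functions as derivatives. For $\zeta=\sigma+\mathrm i\varepsilon$ with $\varepsilon>0$, define the energy

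$$
\mathcal E_\zeta(\phi)=\frac1\varepsilon\|(X+\zeta Y)\phi\|_2^2=\frac1\varepsilon\|(X+\sigma Y)\phi\|_2^2+\varepsilon\|Y\phi\|_2^2 .
$$

Let $P_\eta(s)=\eta/(\pi(s^2+\eta^2))$ be the Poisson kernel. The operator $Q$ in the next proof, and the use of its resolvent, come from Forni (1997).

**Proposition 4** *Let $\phi_\sigma$, $\sigma\in\mathbb R$, be a measurable family of test functions on a fixed $M_\alpha$, with a common Lipschitz constant and supports in a common compact set. For $0<\varepsilon<\varepsilon'$,*

$$
\mathcal E_{\tau+\mathrm i\varepsilon'}\Big(\int P_{\varepsilon'-\varepsilon}(\tau-\sigma)\phi_\sigma\,d\sigma\Big)\le\int P_{\varepsilon'-\varepsilon}(\tau-\sigma)\,\mathcal E_{\sigma+\mathrm i\varepsilon}(\phi_\sigma)\,d\sigma .
$$

**Proof:** Write $\partial_\zeta=X+\zeta Y$ and $\zeta_0=\tau+\mathrm i\varepsilon'$. For a complex Lipschitz function $\phi$ with compact support, smoothing and two integrations by parts give $\langle X\phi,Y\phi\rangle=\langle Y\phi,X\phi\rangle$. Hence $\|\partial_{\zeta_0}\phi\|=\|\partial_{\bar\zeta_0}\phi\|$. There is therefore an operator $Q$ on $L^2$, of norm at most one, with $Q\partial_{\zeta_0}\phi=\partial_{\bar\zeta_0}\phi$ for all such $\phi$.

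For $\operatorname{Im}\zeta>0$ we then have

$$
\partial_\zeta\phi=a(I-\mu Q)\partial_{\zeta_0}\phi,\qquad a=\frac{\zeta-\bar\zeta_0}{\zeta_0-\bar\zeta_0},\qquad \mu=\frac{\zeta-\zeta_0}{\zeta-\bar\zeta_0}.
$$

Here $|\mu|<1$ and $|a|^2(1-|\mu|^2)=\operatorname{Im}\zeta/\varepsilon'$.

Fix a unit vector $g\in L^2$ and put $g_\zeta=(I-\bar\mu Q^*)^{-1}g$. The function

$$
\Phi(\zeta)=\operatorname{Re}\langle(I+\bar\mu Q^*)g_\zeta,g\rangle=\|g_\zeta\|^2-|\mu|^2\|Q^*g_\zeta\|^2
$$

is harmonic, by the first expression. It equals one at $\zeta_0$ and is at least $(1-|\mu|^2)\|g_\zeta\|^2$. For $\zeta=\sigma+\mathrm i\varepsilon$ it follows that

$$
|\langle\partial_{\zeta_0}\phi_\sigma,g\rangle|^2\le|a|^{-2}\|\partial_\zeta\phi_\sigma\|^2\|g_\zeta\|^2\le\varepsilon'\,\mathcal E_\zeta(\phi_\sigma)\,\Phi(\zeta).
$$

A positive harmonic function dominates the Poisson integral of its values on a horizontal line, so

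$$
\int P_{\varepsilon'-\varepsilon}(\tau-\sigma)\Phi(\sigma+\mathrm i\varepsilon)\,d\sigma\le1.
$$

Integrate $\langle\partial_{\zeta_0}\phi_\sigma,g\rangle$ against the kernel, apply the Cauchy–Schwarz inequality, and take the supremum over $g$. □

We will approximate an invariant function by test functions of small energy, and then average over directions. Since $M_\alpha$ itself changes with the direction, the averaging has to be done one scale at a time.

**Theorem 1** *Let $\chi:M\to\{0,1\}$ be a Borel function. Assume that each restriction $\chi_\alpha$ to $M_\alpha$ is constant along the lifts of every line in direction $v_\alpha$ that misses $\Gamma$. Then, for almost every $\alpha\in U$, the function $\chi_\alpha$ agrees almost everywhere with a locally constant function.*

**Proof:** Fix a unit vector $e\in V$ and let $Y=(e,0)$. We show that $Y\chi_\alpha=0$, in the sense of distributions, for almost every $\alpha$ on each line parallel to $e$. This suffices: apply Fubini's theorem, let $e$ run through a basis, and use that the derivative along $v_\alpha$ is zero.

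Parametrize the line by $\sigma$ so that $v_\alpha=X+\sigma Y$, and write $\sigma$ in place of $\alpha$. The constants $C$ below do not depend on $\sigma$ or on any of the scales. Let $d_{\sigma,\varepsilon}$ be the distance on $\mathbb T$ induced by the norm

$$
|sv_\sigma+(y,0)|^2=\varepsilon s^2+|y|^2/\varepsilon,\qquad s\in\mathbb R,\ y\in V.
$$

The vectors $v_\sigma/\sqrt\varepsilon$ and $\sqrt\varepsilon\,Y$ are orthonormal for this norm. The integrand of $\mathcal E_{\sigma+\mathrm i\varepsilon}$ is thus at most the square of the local Lipschitz constant.

*Step 1: approximation with small energy.* Let $I$ be a compact parameter interval, and let $\eta>0$. We claim that, for all sufficiently small $\varepsilon$, there are test functions $\phi_\sigma:M_\sigma\to[0,1]$ with

$$
\int_I\big(\mathcal E_{\sigma+\mathrm i\varepsilon}(\phi_\sigma)+\|\phi_\sigma-\chi_\sigma\|_1\big)\,d\sigma<\eta . \tag{8}
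$$

Write $d(x)=d_{\sigma,\varepsilon}(x,\Gamma)$. For $r,\varepsilon\le1$, the set $\{d\le r\}$ is covered by moving an $r\sqrt\varepsilon$-neighbourhood of $W\cap K$ along $v_\sigma$ for a time $2r/\sqrt\varepsilon$. Its volume is therefore at most $Cr^2$.

Fix $r<1/16$. Let $\psi$ be zero where $d\le2r$, one where $d\ge\sqrt r$, and affine in $\log d$ in between. Summing over dyadic ranges of $d$ gives

$$
\mathcal E_{\sigma+\mathrm i\varepsilon}(\psi)\le\frac{C}{\log^2r}\int_{2r\le d\le\sqrt r}d^{-2}\le\frac C{|\log r|},\qquad \|1-\psi\|_1\le Cr.
$$

Points with $(x,\sigma)\notin O$ satisfy $d(x)\le N\sqrt\varepsilon$, which is less than $r/2$ for small $\varepsilon$. Above $\{d>r\}$ we may therefore define, by lifting segments,

$$
\tilde\chi(x)=\int\chi_\sigma\big(x+(\tfrac12r\sqrt\varepsilon\,y,0)\big)\,\varphi(y)\,dy,
$$

where $\varphi$ is a smooth probability density supported in the unit ball of $V$. This function is smooth, and constant along $v_\sigma$. Both $|\tilde\chi-\chi_\sigma|$ and $r\sqrt\varepsilon\,|Y\tilde\chi|$ are at most

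$$
C\int_{|y|\le1}\big|\chi_\sigma\big(x+(\tfrac12r\sqrt\varepsilon\,y,0)\big)-\chi_\sigma(x)\big|\,dy .
$$

This expression is uniformly bounded. It tends to zero in $L^2$ as $\varepsilon\to0$, because translations are continuous in $L^2$ on compact subsets of $M_\sigma$, and $M_\sigma$ has finite volume.

Put $\phi_\sigma=\psi\tilde\chi$. By dominated convergence, the upper limit of the integral in (8), as $\varepsilon\to0$, is at most $C|I|(r+1/|\log r|)$. Choosing $r$ small proves the claim. For fixed $r$ and $\varepsilon$, the family is Borel and uniformly Lipschitz, and it vanishes above a fixed neighbourhood of $\Gamma$.

*Step 2: transfer between nearby slices.* Let $0<\varepsilon\le\omega$, with $\omega$ small. If $|\tau-\sigma|\le\omega$, then every point of $\Sigma_\tau$ has the form

$$
x+sv_\sigma+(y,0),\qquad x\in\Xi_\sigma,\quad 0\le s\le2N,\quad |y|\le C\omega.
$$

It thus lies within $d_{\sigma,\varepsilon}$-distance $\varrho=C\omega/\sqrt\varepsilon$ of $\Xi_\sigma$.

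Let $\psi_\sigma$ be zero within distance $2\varrho$ of $\Xi_\sigma$, one beyond distance $3\varrho$, and affine in the distance in between. If $\Xi_\sigma$ is empty, take $\psi_\sigma=1$. A $C\omega$-neighbourhood of $\Xi_\sigma$ in $V/\Lambda$ has volume at most $C\omega^2$, and moving it for a time $C\omega/\varepsilon$ covers $\{\psi_\sigma<1\}$. Hence

$$
\|1-\psi_\sigma\|_1\le C\omega^3/\varepsilon,\qquad \mathcal E_{\sigma+\mathrm i\varepsilon}(\psi_\sigma)\le C\omega^3/(\varepsilon\varrho^2)\le C\omega. \tag{9}
$$

For a test function $\phi:M_\sigma\to[0,1]$, the product rule now gives

$$
\mathcal E_{\sigma+\mathrm i\varepsilon}(\psi_\sigma\phi)^{1/2}\le\mathcal E_{\sigma+\mathrm i\varepsilon}(\phi)^{1/2}+C\sqrt\omega . \tag{10}
$$

The support of $\psi_\sigma\phi$ lies above points $x$ for which $(x,\tau)\in O$ whenever $|\tau-\sigma|\le\omega$. Above those points, lifting the paths $\tau\mapsto(x,\tau)$ identifies the coverings $M_\tau$. We may thus regard $\psi_\sigma\phi$ as a test function on each of them, with unchanged energies.

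*Step 3: averaging over scales.* The part of $M$ above our line is covered by countably many sheets over products $B\times I_0\subset O$, with $B$ a ball and $I_0$ an open interval. Fix one such sheet. Almost every $\tau_0\in I_0$ is a Lebesgue point of the map $\sigma\mapsto\chi_\sigma|_B\in L^1(B)$. Fix such a $\tau_0$.

For small $\Delta>0$, put

$$
\varepsilon_j=4^{-j}\Delta,\qquad \omega_j=2^{-j}\Delta,\qquad k_j(s)=P_{3\varepsilon_j}(s)\,\mathbf 1_{\{|s|\le\omega_j\}}\quad(j\ge1).
$$

The kernel $k_j$ has mass $(2/\pi)\arctan(2^j/3)$, and the infinite product of these masses is a number $m_0>0$. The convolutions $\nu_j=k_1*\dots*k_j$ are supported in $[-\Delta,\Delta]$ and bounded by $C/\Delta$.

By Step 1 we can choose $J\ge1/\Delta$, and a family $\phi^J_\sigma$ on $I=[\tau_0-\Delta,\tau_0+\Delta]$, that satisfy (8) with $\varepsilon=\varepsilon_J$ and $\eta=\Delta^2$. For $j=J,\dots,1$, let $\psi^j_\sigma$ be the function of Step 2 for $(\varepsilon_j,\omega_j)$, and define

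$$
\phi^{j-1}_\tau=\int k_j(\tau-\sigma)\,\psi^j_\sigma\phi^j_\sigma\,d\sigma,\qquad |\tau-\tau_0|\le\omega_1+\dots+\omega_{j-1},
$$

with the integrands transferred to $M_\tau$. For fixed $J$, these integrands are uniformly Lipschitz and vanish above a common neighbourhood of $\Gamma\cup\Sigma_\tau$. So $\phi^{j-1}_\tau$ is a test function with values in $[0,1]$.

Proposition 4 applies, with the family taken to be zero for $|\sigma-\tau|>\omega_j$. Put $e_j(\sigma)=\mathcal E_{\sigma+\mathrm i\varepsilon_j}(\phi_\sigma^j)^{1/2}$. Using (10), we obtain

$$
e_{j-1}^2\le k_j*\big(e_j+C\sqrt{\omega_j}\big)^2.
$$

Repeated use of Minkowski's inequality then yields

$$
e_0(\tau_0)\le\big((\nu_J*e_J^2)(\tau_0)\big)^{1/2}+C\sum_{j\ge1}\sqrt{\omega_j}\le C\sqrt\Delta .
$$

Since $e_0(\tau_0)^2\ge\Delta\|Y\phi^0_{\tau_0}\|_2^2$, we have

$$
\|Y\phi^0_{\tau_0}\|_2\le C\qquad\text{for all small }\Delta. \tag{11}
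$$

On our sheet, the recursion consists of multiplications by $\psi^j_\sigma$ and ordinary convolutions in $\sigma$. By (8) and (9),

$$
\Big\|\phi^0_{\tau_0}-\int\nu_J(\tau_0-\sigma)\chi_\sigma\,d\sigma\Big\|_{L^1(B)}\le C\Delta+C\sum_{j\ge1}\omega_j^3/\varepsilon_j\le C\Delta .
$$

As $\tau_0$ is a Lebesgue point, $\phi^0_{\tau_0}\to m_0\chi_{\tau_0}$ in $L^1(B)$ when $\Delta\to0$. By (11), $Y\chi_{\tau_0}\in L^2(B)$. Thus $\chi_{\tau_0}$ has an absolutely continuous representative on almost every line segment in $B$ parallel to $Y$. It takes only the values $0$ and $1$, so $Y\chi_{\tau_0}=0$ on $B$. There are countably many sheets, and the theorem follows. □

### 3.3 The Convergence Result

**Theorem 2** *For almost every $\alpha\in\mathcal D$, there are finitely many disjoint sets $E_1,\dots,E_n\subset V$, each a finite union of full-dimensional polytopes, with the following property. For every asymptotic orbit there is an $i$ such that*

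$$
\lim_{l\to\infty}\frac{\sum_{k\le l}w_k\mathbf 1_{\{S_k=S\}}}{\sum_{k\le l}w_k}=\frac{\operatorname{vol}(E_i\cap S)}{\operatorname{vol}E_i}
$$

*for every chamber $S$ and all weights as in (3).*

**Proof:** Countably many balls $U$ cover the nonresonant points of $\mathcal D$, so it suffices to treat one of them.

*The ergodic components.* Let $g$ range over a countable dense set of continuous functions on $K$, and put

$$
\bar g(z,\alpha)=\limsup_{l\to\infty}\frac1l\sum_{k<l}g(T_\alpha^kz).
$$

For rational $s$, the indicator of $\{\bar g>s\}$ defines a Borel function on the part of $M$ above $O^-$. Extended by zero, it satisfies the assumptions of Theorem 1. Hence, for almost every $\alpha$, each $\bar g(\cdot,\alpha)$ is almost everywhere constant on every component of $A_\alpha$. Fix such an $\alpha$ that is also nonresonant.

Consider the finitely many hyperplanes $\ker b+\lambda+k\alpha$, where $b\in\mathcal B$, $1\le k\le N$, and $\lambda\in\Lambda$ is such that $K+\lambda+k\alpha$ meets $K$. They cut $\operatorname{int}K$ into finitely many convex open *cells*, whose points have $N$-clear projections. By the covering property, each cell is contained in $A_\alpha$ or disjoint from it. The cells of the first kind are interiors of polytopes, and the union of their closures is $\bar A_\alpha$.

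By Birkhoff's theorem, $\bar g$ is the conditional expectation of $g$ given the invariant sets. Every invariant subset of $A_\alpha$ is therefore a union of cells, up to a null set. So $T_\alpha$ has finitely many ergodic components in $A_\alpha$, each a union of cells. Let $E_1,\dots,E_n$ be their closures.

*The components are isolated.* Let $z_0\in\bar A_\alpha$, and let $z_0,\dots,z_N$ be any sequence of steps, through chambers $S_0,\dots,S_{N-1}$. Let $G\subset A_\alpha$ be any cell with $z_0\in\bar G$. Apply (5) at $z_0$, with

$$
e_k\in G-z_0\quad(-N\le k<0),\qquad e_k\in S_k\quad(0\le k<N),
$$

where one vector is used for all negative $k$. For small $s>0$, the point $z_0+se$ lies in $G$, and (6) holds.

Any cutting hyperplane through $z_N$ is parallel to $\ker b$ for some $b\in\mathcal B_k(z_0)$ with $0\le k<N$. For this $b$ we have $b(e)=b(e_k)\ne0$. Hence $z_N+se$ lies in a cell $G'$ that is determined by $z_N$ and the chambers $S_k$, independently of $G$. An open subset of $G$ is mapped into $G'$ by $T_\alpha^N$, so the two cells belong to the same ergodic component.

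All cells of $A_\alpha$ adjacent to $z_0$ thus belong to one component, which shows that the sets $E_i$ are disjoint. If $z_0\in E_i$, the same argument gives $z_1+se\in E_i$, and hence $z_1\in E_i$. No step leaves $E_i$, whatever the tie decision.

*Asymptotic orbits.* Let $z$ be an accumulation point of an asymptotic orbit. By compactness, $z$ is the end of arbitrarily long sequences of exact steps in a fixed bounded set. By (4), the last $N+1$ points of a long enough sequence lie in $K'$. By (6), $z$ is then a limit of points $T_\alpha^Nz'$ with $z'\in K$ and $\pi z'$ regular. So $z\in\bar A_\alpha$.

The asymptotic orbit cannot pass infinitely often from the vicinity of one $E_i$ to that of another, since in the limit this would give a step between them. It therefore approaches a single $E_i$.

Let $\mu$ be a weak accumulation point of the weighted empirical measures of the pairs $(z^k,S_k)$. It is carried by pairs with $z\in E_i\cap\bar S$. By (3), both $w_l$ and $\sum_{k<l}|w_{k+1}-w_k|$ are $o(\sum_{k\le l}w_k)$. Summation by parts gives

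$$
\int g(z+\alpha+\ell(S))\,d\mu=\int g(z)\,d\mu
$$

for every continuous $g$.

Taking $g$ to be $\Lambda$-periodic shows that the distribution of $\pi z$ is invariant under the rotation. By (i), it is Haar measure. The distribution of $z$ is therefore absolutely continuous and gives no mass to $W$. Consequently $S$ is almost surely the chamber containing $z$, and the distribution of $z$ is $T_\alpha$-invariant. By ergodicity, it is normalized volume on $E_i$. This determines $\mu$ and proves the theorem. □

**Theorem 3** *Fix a network, commensurable demands, and locally Lipschitz functions $\bar t_a$. For Lebesgue almost every vector $c>0$ of free-flow times, there are finitely many equilibrium route flows such that, in every run with consistent ties, $h(l)$ converges to one of them. The limit does not depend on the weights in (3). Unless $h^k$ is eventually constant, it has the form*

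$$
\sum_S\frac{\operatorname{vol}(E_i\cap S)}{\operatorname{vol}E_i}\,h(S), \tag{12}
$$

*where the sets $E_i$ depend only on the network, the demands, $f^*$ and the sets $\mathcal R^*_{pq}$.*

**Proof:** For each pattern with $V\ne\{0\}$, let $F_0\subset F$ consist of the relative boundary of $F$ and of the points $f$ for which $y_0-f$ is exceptional in Theorem 2. This set has measure zero in the affine hull of $F$.

Suppose that the pattern equals $(\mathcal R^*_{pq})$ and that $f^*\in F_0$. Since $u^*\in V^\perp$ and $c=u^*-\bar t(f^*)$, the vector $c$ lies in the image of $F_0\times V^\perp$ under $(f,u)\mapsto u-\bar t(f)$. This is a locally Lipschitz map from $F\times V^\perp$, which has dimension $|\mathcal A|$, into $\mathbb R^{\mathcal A}$. The image is therefore a null set.

There are finitely many patterns. For every $c$ outside the corresponding null sets, either $V=\{0\}$, or Proposition 1 and Theorem 2 apply and give the limit (12). Finally, invariance of volume gives $\int_{E_i}(T_\alpha z-z)\,dz=0$. The arc flow of (12) is thus $f^*$, so (12) belongs to $H^*$. □

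## 4 Two Examples

The first example shows that Theorem 3 needs its exceptional set, however the parameters of the modified harmonic series are chosen.

Take five nodes in a row. For $i=1,\dots,4$, join node $i$ to node $i+1$ by two arcs $a_i,a_i'$, called stage $i$, with

$$
t_{a_i}(f)=i(f+3),\qquad t_{a_i'}(f)=i(f+1).
$$

There is a single demand of $4$, from the first node to the last. At equilibrium, $a_i$ carries $1$ and $a_i'$ carries $3$.

**Theorem 4** *On this network, the simple averages $h(l)=l^{-1}\sum_{k\le l}h^k$ diverge for every starting point, every choice of ties, and every sequence $\gamma_k=1/(\rho_0+\rho_1k)$ with $\rho_0\ge0$ and $\rho_1>0$.*

**Proof:** With one OD pair, every choice of ties on this network is consistent. Fix a stage $i$. Put $x^k=(u^k_{a_i'}-u^k_{a_i})/(8\gamma_{k-1})$, which is bounded by Proposition 1. Let $\iota^k=1$ if $a_i$ is chosen, and $\iota^k=0$ otherwise. Thus $\iota^k=1$ if $x^k>0$, and $\iota^k=0$ if $x^k<0$. For large $k$, (1) gives

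$$
x^{k+1}=\big(1+\beta_i/k+O(k^{-2})\big)x^k+\tfrac14-\iota^k,\qquad \beta_i=1-\frac1{i\rho_1}.
$$

The four numbers $\beta_i$ are distinct. At least three are nonzero, so two of them have the same strict sign. We consider only these two stages.

Write $\beta=\beta_i$. Since $x^k$ is bounded, $a_i$ is chosen with frequency $1/4$, so there are arbitrarily large $k$ with $\iota^{k-1}=0$ and $\iota^k=1$. For such a $k$, the number $\xi=x^k$ lies in $[0,1/4]$. The next two values are negative, and

$$
\begin{aligned}
x^{k+3}&=\xi-\tfrac14+\tfrac\beta k\big(3\xi-\tfrac54\big)+O(k^{-2}),\\
x^{k+4}&=\xi+\tfrac\beta k\big(4\xi-\tfrac32\big)+O(k^{-2})\qquad\text{if }\iota^{k+3}=0.
\end{aligned}
$$

If $\beta>0$, the next use of $a_i$ comes after four or five iterations. A gap of five requires $\xi=O(1/k)$, and resets $\xi$ to $1/4+O(1/k)$. If $\beta<0$, the gap is four or three. A gap of three requires $\xi=1/4+O(1/k)$, and resets $\xi$ to $O(1/k)$. We call the end of a gap different from four a *slip*.

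Over a gap of four, $3/8-\xi$ is multiplied by $1+4\beta/k+O(k^{-2})$. As this quantity stays in $[1/8,3/8]$, slips recur. Between consecutive slips it passes from one end of the interval to the other, up to $o(1)$. Consecutive slip times $k<k'$ therefore satisfy

$$
k'/k\to3^{1/|\beta|}.
$$

The number $n_i(k)$ of slips up to time $k$ is thus asymptotic to $|\beta_i|\log k/\log3$. Each slip shifts the residue class modulo four in which $a_i$ is used by $\operatorname{sign}\beta_i$.

Let the two stages be $i$ and $j$, with $|\beta_i|>|\beta_j|$, so that $n_i-n_j\to\infty$. For a large integer $n$, let $k'$ be the first time at which $n_i-n_j=n+1$. It is a slip of stage $i$; let $k$ be the preceding one. On $[k,k')$ the difference is nonincreasing and at most $n$, and it equals $n$ at $k'-1$. It is therefore constant there, and neither stage slips between $k$ and $k'$.

Apart from boundedly many iterations at the ends of this window, $a_i$ and $a_j$ are chosen together in every fourth iteration for one residue of $n$ modulo four, and never for the other residues. The window averages of the flow on routes containing both arcs thus have the two accumulation points $1$ and $0$. Since $k'/k$ tends to a number larger than one, convergence of $h(l)$ would force these window averages to converge as well. Hence $h(l)$ diverges. □

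The second example concerns the identity of the limit. Take three nodes $p',p,q$. Arc $0$ goes from $p'$ to $p$, arcs $1$ and $2$ go from $p$ to $q$, and arc $3$ goes from $p'$ to $q$. The OD pairs $(p,q)$ and $(p',q)$ each have demand one. Assume that

$$
0<f_0^*<\tfrac1{200},\qquad \big|f_1^*-f_2^*-\tfrac12\big|<\tfrac1{400}. \tag{13}
$$

For any given functions $\bar t_a$, this holds on a nonempty open set of vectors $c$. Indeed, any such feasible flow is an equilibrium for suitable $c$, and $f^*$ is continuous in $c$. All five routes are then shortest, and $f^*\in\operatorname{ri}F$. The maximum entropy equilibrium splits both OD pairs between arcs $1$ and $2$ in the same proportions. It gives the route $(0,2)$ the flow $f_0^*f_2^*/(f_1^*+f_2^*)>0$.

**Proposition 5** *Under (13), every run chooses the route $(0,2)$ only finitely many times. Its averaged flow therefore tends to zero.*

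**Proof:** Put

$$
\xi^k=\frac{u_1^k-u_2^k}{\gamma_k},\qquad \eta^k=\frac{u_0^k+\frac12(u_1^k+u_2^k)-u_3^k}{\gamma_k}.
$$

These are linear functions of $z^k$, and hence bounded. Let $\iota^k$ indicate that arc $0$ is chosen. Then $\iota^k=1$ implies $\eta^k\le|\xi^k|/2$, while $\iota^k=0$ implies $\eta^k\ge|\xi^k|/2$. For large $k$, Proposition 1 gives

$$
\xi^{k+1}=\xi^k-\tfrac12\pm(1+\iota^k)+\epsilon_k,\qquad \eta^{k+1}=\eta^k+\tfrac52\iota^k+\epsilon'_k,
$$

with $|\epsilon_k|\le0.005$ and $|\epsilon_k'|\le0.02$. The upper sign applies when arc $1$ is chosen, which requires $\xi^k\le0$. The lower sign applies when arc $2$ is chosen, which requires $\xi^k\ge0$. It follows that eventually $|\xi^k|\le3$.

Suppose that $\iota^k=1$ is preceded by six zeros. Then $\xi\le0.505$ in iterations $k-4,\dots,k$. We also have $\xi\le-0.99$ in at least one of the iterations $k-4,\dots,k-1$. To see this, note that the inequality holds right after arc $2$ is chosen in one of $k-4,k-3,k-2$, and that arc $1$ cannot be chosen in all three if $\xi^{k-4}>-0.99$.

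In that iteration $\eta\ge0.495$, so $\eta^k\ge0.415$ and $|\xi^k|\ge0.83$. Hence $\xi^k<0$, and arc $1$ is chosen. Furthermore $\eta^{k+1}\ge2.89$, so $\eta$ exceeds $1.5$ during the next six iterations, and six more zeros follow.

The frequency of $\iota^k=1$ tends to $f_0^*<1/200$, so six consecutive zeros occur arbitrarily late. By induction, every later use of arc $0$ is combined with arc $1$. □

## 5 Extension to the Method of Successive Averages

The method of successive averages (MSA) starts from any $f^1\ge0$. It computes a shortest route flow $h^k$ at the times $t(f^k)$, with arc flow $y^k$, and sets $f^{k+1}=k^{-1}\sum_{j\le k}y^j$. For continuously differentiable $t$, it is known that $f^k\to f^*$ (Dunn and Harshbarger, 1978; Powell and Sheffi, 1982).

**Theorem 5** *Fix a network and commensurable demands. Let each $\bar t_a$ be continuously differentiable on $[0,\infty)$, with positive derivative at positive flows. For almost every pair of positive vectors $(c,s)$, the following holds for the travel times $t_a=c_a+s_a\bar t_a$. In every execution of MSA with consistent ties, the route flows $l^{-1}\sum_{k\le l}h^k$ converge to a single equilibrium.*

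**Proof:** Take the pattern $(\mathcal R^*_{pq})$. As before, we may assume that $V\ne\{0\}$. Suppose first that $f^*\in\operatorname{ri}F$. Then the matrix $J=\operatorname{diag}(t_a'(f_a^*))$ is positive definite on $V$. The abstract results, namely (4), Propositions 2–4 and Theorems 1–2, hold for any inner product on $V$. We use $\langle J\cdot,\cdot\rangle$, also in the definitions of $\mathcal B$ and $h(S)$.

Put $x^k=(k-1)(f^k-f^*)$. Define $z^k,\hat z^k\in V$ by requiring that, for all $v\in V$,

$$
\langle Jz^k,v\rangle=\langle Jx^k,v\rangle,\qquad \langle J\hat z^k,v\rangle=(k-1)\langle t(f^k)-t(f^*),v\rangle .
$$

For large $k$ we have $y^k-f^*\in V$. Hence $z^{k+1}=z^k+y^k-f^*$, and $x^k-z^k$ is constant. Differentiability then gives $\hat z^k=z^k+o(1+|z^k|)$.

The tie rule provides chambers with $\hat z^k\in\bar S_k$ and $h^k=h(S_k)$. The inequality preceding (4) yields

$$
\langle Jz^k,y^k-f^*\rangle\le-\kappa|z^k|+1
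$$

for large $k$, so $z^k$ is bounded. Thus $\hat z^k$ is an asymptotic orbit. Its chamber frequencies converge unless $y_0-f^*$ is exceptional in Theorem 2 for the matrix $J$.

For a fixed pattern, consider the pairs $(J,f)$, with $f\in\operatorname{ri}F$, that admit an asymptotic orbit with divergent chamber frequencies. They form the projection of a Borel set, and hence a Lebesgue measurable set. By Theorem 2 and Fubini's theorem, this set is null.

For fixed $f\in\operatorname{ri}F$, the entries of $J$ that act on $V$ are $s_a\bar t_a'(f_a)$, which are positive multiples of the $s_a$. The exceptional pairs $(s,f)$ therefore also form a null set, and we add to it all pairs with $f$ on the relative boundary of $F$. The map

$$
(s,f,u)\mapsto\big(s,\ (u_a-s_a\bar t_a(f_a))_{a\in\mathcal A}\big),\qquad u\in V^\perp,
$$

is locally Lipschitz. As in Theorem 3, the exceptional data $(s,c)$ thus have measure zero. The limit has arc flow $f^*$, and so is an equilibrium. □

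## 6 Summary, Conclusions and Further Research

For commensurable demands, locally Lipschitz performance functions, consistent ties and almost all free-flow times, the dual scheme selects one equilibrium route flow in each run. The possible selections are finite in number and are described by (12). MSA also converges in route flows, under the assumptions of Theorem 5.

The examples show where caution is needed. For special data, convergence of arc flows and travel times is compatible with route flows that oscillate forever. On an open set of data, the dual scheme assigns zero limiting flow to a route that the maximum entropy equilibrium uses. Its limit should therefore not be read as the most likely route flow.

Several questions remain open. Commensurability provides the torus on which the proof rests, and we have no result for general real demands. The exceptional set in Theorem 1 is not explicit, and the proof gives no rate of convergence. It would be useful to know whether nonresonance alone is sufficient. Finally, we have not determined for which networks there is only one set $E_i$, so that the limit is independent of the starting point and the step lengths.
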